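\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title{\bf On the convergence of multigrid methods for space-fractional equations with rough coefficients of bounded contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence proofs for fast solvers of space-fractional diffusion equations usually require constant, separable or smooth coefficients. We consider the shifted Gr\"unwald discretization of Riesz and two-sided equations on bounded convex domains in any dimension, with orders in $(1,2)$ that may differ among the directions. The coefficients are only assumed to lie between two positive constants. We prove that, after a suitable scaling of the rows, the Galerkin V-cycle with linear interpolation, semicoarsening and sufficiently damped Jacobi smoothing contracts uniformly in a weighted energy norm. Its additive version is a preconditioner of linear cost, with which GMRES in the same norm converges at a rate independent of the mesh and of the time step. The scaling comes from an adjoint problem and is computed in $O(M\log^3M)$ operations on a grid of $M$ points. Finally, we show that in three or more dimensions, for large contrast, the usual $\tau$ and circulant preconditioners can leave the Euclidean condition number unbounded.
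\end{abstract}

\section{Introduction}

This work concerns the linear systems produced by finite differences for space-fractional diffusion equations (FDEs) with variable coefficients. On a uniform grid of $M$ points, the coefficient matrix is a sum of diagonal-times-Toeplitz terms. It is nonsymmetric and ill-conditioned, but it can be applied to a vector in $O(M\log M)$ operations. The goal is therefore an iterative method whose convergence rate does not depend on the mesh.

Many preconditioners are built by replacing the coefficients with averages. Circulant preconditioning is studied in \cite{LS} and $\tau$ preconditioning in \cite{HLNS,BEV}, the latter being optimal for constant coefficients. For the time-dependent Riesz equation with non-separable coefficients, Lin and Ng \cite{LN} prove mesh-independent convergence of $\tau$-preconditioned GMRES when each coefficient is Lipschitz in its own direction. Clustering results for a smooth coefficient are given in \cite{Khan}. In these analyses, regularity allows one to exchange diagonal and Toeplitz factors up to a negligible error.

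Multigrid methods are the main alternative. Two-grid analyses for constant coefficients can be found in \cite{PS,Mogh}, anisotropic problems are treated in \cite{DKMT}, and uniform multilevel results for symmetric finite element discretizations are proved in \cite{BNWX,FHMP}. Our starting point is the paper of Ahmad, Donatelli, Mazza, Serra-Capizzano and Trotti \cite{source}. It studies level independency for the one-dimensional Riesz equation with a constant coefficient, and then tests multigrid numerically on
\[
-c(x,y)\frac{\partial^\alpha u}{\partial|x|^\alpha}-e(x,y)\frac{\partial^\beta u}{\partial|y|^\beta}=b .
\]
This operator is not in divergence form. For rough $c$ and $e$, it has no evident coercive bilinear form on which to base a multilevel theory.

Here we prove uniform multigrid convergence for this problem, for its two-sided version, and for their analogues in every dimension. The domain is bounded and convex, the orders belong to $(1,2)$, and the coefficients take arbitrary values in $[1,\kappa]$, so they may jump at every grid point. We first multiply the rows by a positive weight that approximately solves an adjoint equation. Then the Galerkin V-cycle with semicoarsening and sufficiently damped Jacobi smoothing is a uniform contraction in a weighted energy norm. In the same norm, its additive version is an optimal preconditioner for GMRES. All bounds depend only on the dimension, the orders and $\kappa$. The weight is computed by the same preconditioner in $O(M\log^3M)$ operations.

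Several ingredients have a history. Multiplication by an invariant measure is classical for nondivergence equations \cite{AL}. Its matrix analogue, and its computation by reducing a diagonal shift, are due to Cohen et al.\ \cite{C16}. That line of work led to randomized solvers whose cost is nearly linear in the number of nonzero entries \cite{C18}. The $A_\infty$ property of adjoint solutions goes back to \cite{Bau,FS} for second-order equations. Entropy estimates for the adjoint equation along a heat flow appear in \cite{Loher}, and related occupation estimates for jump processes in \cite{jump}. Lemma~\ref{lem:entropy} is a discrete estimate of this kind. The use of medians follows \cite{Str}, and the multilevel framework is that of \cite{BPX,Xu}. The new step is to prove that the scaled matrix is uniformly dominated by its symmetric part, and that this part has a stable multilevel splitting.

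Section~\ref{sec:pre} introduces the problem and its discretization. Section~\ref{sec:mg} describes the method and proves its convergence, and Section~\ref{sec:weight} deals with the computation of the weight. A comparison with $\tau$ and circulant preconditioning is made in Section~\ref{sec:tau}, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\Omega\subset(0,1)^d$ be convex, $\alpha_1,\dots,\alpha_d\in(1,2)$ and $\sigma\ge0$. We consider
\begin{equation}\label{eq:fde}
\sigma u-\sum_{i=1}^d\bigl(c_i^+D_{i,+}^{\alpha_i}u+c_i^-D_{i,-}^{\alpha_i}u\bigr)=b\quad\text{in }\Omega,\qquad u=0\quad\text{outside }\Omega,
\end{equation}
where $D_{i,\pm}^{\alpha_i}$ are the left and right Riemann--Liouville derivatives in the $i$-th variable. The only assumption on the coefficients is
\begin{equation}\label{eq:kappa}
1\le c_i^\pm\le\kappa .
\end{equation}
The Riesz equation corresponds to $c_i^+=c_i^-$, and an implicit Euler step to $\sigma=1/\Delta t$. If $\sigma=0$, dividing the equation by $\min_{i,\pm}c_i^\pm$ shows that only the ratios of the coefficients at each point need to be bounded. Unless otherwise stated, constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $d$, $\kappa$ and the $\alpha_i$.

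Fix steps $h_i\in(0,1/2]$, let $M=\prod_ih_i^{-1}$, and let $\Omega_h=\{x\in\Z^d:(x_ih_i)_i\in\Omega\}$. The Gr\"unwald coefficients $g_k^{(\alpha)}=(-1)^k\binom\alpha k$ are positive for $k\ne1$. They satisfy $\sum_kg_k^{(\alpha)}=\sum_kkg_k^{(\alpha)}=0$ and $k^{1+\alpha}g_k^{(\alpha)}\to1/\Gamma(-\alpha)>0$. Put $\gamma_i(z)=g_{1-z}^{(\alpha_i)}$ for nonzero integers $z\le1$, and $\gamma_i(z)=0$ otherwise. Then, for $z\neq0$,
\begin{equation}\label{eq:gamma}
\sum_{z'}z'\gamma_i(z')=0,\qquad 0\le\gamma_i(z)\lesssim|z|^{-1-\alpha_i},\qquad\gamma_i(z)+\gamma_i(-z)\gtrsim|z|^{-1-\alpha_i}.
\end{equation}
The shifted Gr\"unwald scheme \cite{MT} is $Au=b$, where $A$ is the principal submatrix of $\sigma I+L$ indexed by $\Omega_h$, with
\[
L=\sum_{i,\pm}\diag(c_i^\pm)\,G_i^\pm,\qquad G_i^\pm u(x)=h_i^{-\alpha_i}\sum_z\gamma_i(z)\bigl(u(x)-u(x\pm ze_i)\bigr).
\]
The coefficients are extended by $1$ outside $\Omega_h$. We set
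\[
\sigma_0=h_1^{-\alpha_1}\sum_{|z|\ge1/h_1}\gamma_1(z)\asymp1,\qquad\bar\theta=\frac4{\sigma+\sigma_0}\lesssim1 .
\]
For $0<t\le\bar\theta$, let $r_i(t)$ be the largest power of two not exceeding $\max\{1,t^{1/\alpha_i}/h_i\}$. It is the diffusion length at time $t$, measured in grid steps.

\paragraph{Circulant embedding.}
Let $n_i$ be the least power of two with $n_i\ge16\max\{1/h_i,r_i(\bar\theta)\}$, and let $\T=\prod_i\Z/n_i\Z$. Thus $n_i\asymp1/h_i$ and $|\T|\asymp M$. We let $L$ act on functions on $\T$, after the following change of $\gamma_i$. Whenever $|z|>n_i/2$ and $\operatorname{dist}(z,n_i\Z)<n_i/4$, we move half of the mass $\gamma_i(z)$ to each of $z\pm n_i/2$. This preserves the total mass and \eqref{eq:gamma}, the last bound now being restricted to $|z|\le n_i/2$. It also ensures that $A$ is still exactly the principal submatrix of $\sigma I+L$ on $\Omega_h\subset\T$.

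For $-n_i/2<z\le n_i/2$, $z\ne0$, define $J(x,x+ze_i)=J_i(z)=h_i^{-\alpha_i}|z|^{-1-\alpha_i}$, and let $J=0$ on all other pairs. Then
\begin{equation}\label{eq:q}
Lu(x)=\sum_{y\in\T}q(x,y)\bigl(u(x)-u(y)\bigr),\qquad q\asymp J,\qquad\sum_{y\notin\Omega_h}q(x,y)\ge\sigma_0\quad(x\in\Omega_h).
\end{equation}
Let $J^t$ be the symmetric matrix obtained from $J$ by replacing $|z|$ with $\max\{|z|,r_i(t)\}$ and setting $J^t(x,x)=1/t$. We write $f(E)=\sum_{x\in E}f(x)$ and $\delta_iu(x)=u(x+e_i)-u(x)$, and we use the boxes
\[
B_t(x,\rho)=\{y\in\T:\ |y_i-x_i|\le\rho\,(r_i(t)-1)\ \text{for all }i\}.
\]
Note that they have a single layer in each direction with $r_i(t)=1$.

\begin{lemma}\label{lem:basic}
Let $0<t\le\bar\theta$, $r_i=r_i(t)$ and $\beta=1-\max_i\alpha_i/2$. Then
\begin{itemize}
\item[\rm(a)] $\sum_yJ^t(x,y)\lesssim1/t$;
\item[\rm(b)] $\sum_{0<|z|<r_i}J_i(z)\min\{\eta,|z|/r_i\}^2\lesssim\eta^{2\beta}/t$ for $0<\eta\le1$;
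\item[\rm(c)] $J^t(x,x+ze_i)\gtrsim1/(tr_i)$ for $|z|\le\rho(r_i-1)$, with a constant depending also on $\rho$;
\item[\rm(d)] if $|\delta_iu|\le1/r_i$ and $|\delta_i^2u|\le1/r_i^2$ on $\T$ for all $i$, then $|Lu|\lesssim1/t$.
\end{itemize}
\end{lemma}
\begin{proof}
We always have $(h_ir_i)^{\alpha_i}\gtrsim t$, and $(h_ir_i)^{\alpha_i}\asymp t$ if $r_i>1$. This gives (a)--(c) by summing powers of $|z|$. For (d), the zero mean of $\gamma_i$ lets us replace $u(x+ze_i)-u(x)$ by $u(x+ze_i)-u(x)-z\delta_iu(x)$. The modulus of the latter is at most $2\min\{z^2/r_i^2,|z|/r_i\}$. Its sum against $|z|^{-1-\alpha_i}$ is $O(r_i^{-\alpha_i})$, because $1<\alpha_i<2$.
\end{proof}

\section{Multigrid methods and level independency}\label{sec:mg}

The method depends on the following row scaling.

\begin{definition}
For $0<\theta\le\bar\theta$, a \emph{$\theta$-weight} is a function $w$ on $\T$ such that $\frac12\le w+\theta L^Tw\le\frac32$ at every point.
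\end{definition}

Since $I+\theta L^T$ is a nonsingular M-matrix, $\theta$-weights exist and are positive. We write $W=\diag(w)$, restricted to the index set in use.

Given $\theta$, let $t_k=2^{k-\ell}\theta$ for $k=0,\dots,\ell$, where $\ell\ge0$ is the least integer for which all $r_i(t_0)$ equal $1$. Write $r_{k,i}=r_i(t_k)$ and $B_k=B_{t_k}$. The nodes of level $k$ are the points $p\in\T$ with $r_{k,i}\mid p_i$ for all $i$. Since $r_{k+1,i}/r_{k,i}\in\{1,2\}$, this is a semicoarsening hierarchy, and level $0$ is the finest. Linear interpolation produces the hat functions
\[
\phi_{k,p}(x)=\prod_i\bigl(1-|x_i-p_i|/r_{k,i}\bigr)_+,\qquad\operatorname{supp}\phi_{k,p}=B_k(p,1).
\]
For $X=\Omega_h$ or $X=\T$, let $P_k$ be the matrix whose columns are the hats of level $k$ supported in $X$, and let $V_k(X)$ be its range. These spaces are nested and $P_0=I$. Empty levels are skipped. Define
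\begin{equation}\label{eq:method}
A_k=P_k^TWAP_k,\qquad D_k=t_k^{-1}\diag(P_k^Tw),\qquad\PP=\sum_{k=0}^\ell P_kD_k^{-1}P_k^T,\qquad\|u\|_*^2=u^T\PP^{-1}u .
\end{equation}
We denote by $\mathrm{MGM}$ the iteration matrix of the Galerkin V-cycle for $WAu=Wb$, with $\nu_1$ pre- and $\nu_2$ post-smoothing steps $I-\omega D_k^{-1}A_k$. The coarsest level is only smoothed.

\begin{theorem}\label{thm:main}
Assume that $\Omega\subset(0,1)^d$ is convex, that $\alpha_i\in(1,2)$, and that \eqref{eq:kappa} holds. Take $X=\Omega_h$, $\theta=\bar\theta$ and any $\theta$-weight $w$. There are $c_0,C_0,\omega_0>0$, depending only on $d$, $\kappa$ and the $\alpha_i$, such that the following hold.
\begin{itemize}
\item[\rm(i)] For all $u$ and $v$,
\begin{equation}\label{eq:fov}
u^TWAu\ge c_0\|u\|_*^2,\qquad|v^TWAu|\le C_0\|u\|_*\|v\|_* .
\end{equation}
Hence GMRES for $\PP WAu=\PP Wb$ in the inner product of $\|\cdot\|_*$, restarted or not, reduces the residual at each step at least by the factor $(1-c_0^2/C_0^2)^{1/2}$.
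\item[\rm(ii)] If $\nu=\nu_1+\nu_2\ge1$ and $0<\nu\omega\le\omega_0$, then $\|\mathrm{MGM}\|_*\le1-c_0\nu\omega/2$.
\end{itemize}
The same is true if $D_k$ is replaced throughout by the diagonal of $A_k$, that is, for weighted Jacobi.
\end{theorem}

The proof requires information on $w$ at all scales, which we collect first. In Subsections~\ref{ss:w}--\ref{ss:int}, $w$ is a $\theta$-weight for an arbitrary $\theta\le\bar\theta$.

\subsection{Behaviour of the weight}\label{ss:w}

For $0<t\le\bar\theta$, we call $f\ge0$ \emph{$t$-excessive} if $f+tL^Tf\ge0$. The weight has this property for all $t\le\theta$, because
\begin{equation}\label{eq:exc}
w+tL^Tw=\Bigl(1-\frac t\theta\Bigr)w+\frac t\theta\,(w+\theta L^Tw)\ge\frac t{2\theta}.
\end{equation}

\begin{lemma}\label{lem:doubling}
Let $f$ be $t$-excessive, $\mu=f+tL^Tf$ and $B=B_t(x,\rho)$. For every $s>0$,
\[
f(B)+\mu(B)+t\,(J^tf)(B)\lesssim f(B_t(x,s)),
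\]
with a constant depending also on $s$ and $\rho$.
\end{lemma}
\begin{proof}
We may assume $s\le1$. Let $0\le\psi\le1$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Put $\varphi(y)=\prod_i\psi\bigl((y_i-x_i)/(s(r_i-1))\bigr)$, where a factor with $r_i=1$ is the indicator of $y_i=x_i$. Lemma~\ref{lem:basic} gives $t|L\varphi|+tJ^t\varphi\lesssim1$. Outside $B_t(x,s)$ we have $L\varphi\le-cJ^t\varphi$ by \eqref{eq:q}. Hence $\varphi+tL\varphi+ctJ^t\varphi\le C\one_{B_t(x,s)}$. Multiplying by $f$ and summing, we get
\begin{equation}\label{eq:bump}
(\mu+tJ^tf)(B_t(x,s/2))\lesssim f(B_t(x,s)).
\end{equation}
Let $|z_0|\le\rho(r_i-1)$. There are $\gtrsim r_i$ integers $z$ with $|z-z_0|\le s(r_i-1)/4$, and for each of them $B_t(x+z_0e_i,s/4)\subset B_t(x+ze_i,s/2)$. So \eqref{eq:bump} and Lemma~\ref{lem:basic}(c) yield $f(B_t(x+z_0e_i,s/4))\lesssim f(B_t(x,s))$. Moving once in each direction, we obtain $f(B_t(y,4^{-d}s))\lesssim f(B_t(x,s))$ for all $y\in B$. To conclude, cover $B$ by a bounded number of boxes $B_t(y,4^{-d}s/2)$, apply \eqref{eq:bump} to each, and use $f\le tJ^tf$.
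\end{proof}

The next lemma handles the lack of symmetry of $G_i^\pm$.

\begin{lemma}\label{lem:comm}
For $f>0$, any real function $\chi$ on $\T$ and any $\lambda>0$,
\[
|\chi^TG_i^\pm f|\lesssim\sum_{x,y}J(x,y)\Bigl[\lambda f(x)\bigl(\chi(x)-\chi(y)\bigr)^2+\lambda^{-1}\bigl(\sqrt{f(x)}-\sqrt{f(y)}\bigr)^2\Bigr].
\]
\end{lemma}
\begin{proof}
Write $\alpha=\alpha_i$, and write $x+z$ for $x\pm ze_i$. Let $R(z)$ be the sum of the square bracket over all pairs $(x,x+z)$, plus its sum over all pairs $(x,x-z)$. Put
\[
F_0(z)=\sum_x\chi(x)\bigl(f(x)-f(x+z)\bigr),\qquad F(z)=F_0(z)-zF_0(1).
\]
With $x'=x-a$ and $x''=x+b$, we have
\[
F(a)+F(b)-F(a+b)=\sum_x\bigl(\chi(x)-\chi(x')\bigr)\bigl(f(x)-f(x'')\bigr).
\]
The modulus of each term is at most $|\sqrt{f(x)}-\sqrt{f(x'')}|$ times
\[
\sqrt{f(x)}\,|\chi(x)-\chi(x')|+\sqrt{f(x'')}\,|\chi(x'')-\chi(x)|+\sqrt{f(x'')}\,|\chi(x'')-\chi(x')| .
\]
By Young's inequality, $|F(a)+F(b)-F(a+b)|\le R(a)+R(b)+R(a+b)$. Averaging over $a+b=z$ gives
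\[
|F(z)|\le R(z)+\frac2{z-1}\sum_{a=1}^{z-1}\bigl(|F(a)|+R(a)\bigr),\qquad z\ge2,
\]
while $F(1)=0$. Moreover,
\[
\sum_{z>a}\frac2{(z-1)z^{1+\alpha}}\le2\int_a^\infty\frac{dy}{y^{2+\alpha}}=\frac2{1+\alpha}\,a^{-1-\alpha},\qquad\frac2{1+\alpha}<1 .
\]
The sum $\sum_{z\ge1}z^{-1-\alpha}|F(z)|$ is finite, since $F(z)=O(z)$. By absorption it is $\lesssim\sum_{z\ge1}z^{-1-\alpha}R(z)$. Taking $b=-a$ also gives $|F(-a)|\le|F(a)|+2R(a)$. Finally, $\chi^TG_i^\pm f=h_i^{-\alpha}\sum_z\gamma_i(z)F(z)$ by \eqref{eq:gamma}. The claim follows, since $R$ is periodic and $R(0)=0$.
\end{proof}

We can now show that an excessive function does not concentrate below the diffusion length.

\begin{lemma}\label{lem:entropy}
If $f$ is $t$-excessive, $f(\T)=1$ and $N=\prod_ir_i(t)$, then $\sum_xf\log(Nf)\le C$.
\end{lemma}
\begin{proof}
Let $Su(x)=\sum_yJ(x,y)(u(x)-u(y))$. For $s>0$, the matrix $e^{-sS}$ is doubly stochastic, has positive entries, and commutes with all circulants. The symbol of $S$ is $\sum_i\sum_zJ_i(z)(1-\cos z\xi_i)\gtrsim\sum_i|\xi_i/h_i|^{\alpha_i}$ at the Fourier frequencies in $[-\pi,\pi]^d$. Hence the entries of $e^{-sS}$ are
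\begin{equation}\label{eq:heat}
\lesssim\prod_i\min\{1,\,n_i^{-1}+h_is^{-1/\alpha_i}\}\lesssim N^{-1}(t/s)^d,\qquad0<s\le t .
\end{equation}
Write $L=\sum_a\diag(c_a)G_a$, where $a$ takes $2d$ values. The vector $\mu=f+tL^Tf$ is nonnegative with sum $1$. Set
\[
f_s=e^{-sS}f,\qquad\mu_s=e^{-sS}\mu,\qquad c_{a,s}=e^{-sS}(c_af)/f_s\in[1,\kappa].
\]
These functions satisfy an equation of the same type as $f$:
\begin{equation}\label{eq:smoothed}
f_s+t\sum_aG_a^T(c_{a,s}f_s)=\mu_s .
\end{equation}
Let $H(s)=\sum_xf_s\log(Nf_s)$ and $\Psi(\xi,\xi')=\xi\log(\xi/\xi')-\xi+\xi'\ge(\sqrt\xi-\sqrt{\xi'})^2$. Differentiation and the symmetry of $S$ give
\begin{align*}
\mathcal I(s)&:=-H'(s)=\sum_{x,y}J(x,y)\,\Psi(f_s(x),f_s(y)),\\
\mathcal D(s)&:=-\frac d{ds}\sum_{a,x}f_sc_{a,s}^2=\sum_a\sum_{x,y}J(x,y)f_s(x)\bigl(c_{a,s}(x)-c_{a,s}(y)\bigr)^2 .
\end{align*}
In particular $\int_0^\infty\mathcal D\,ds\le2d\kappa^2$, however rough the coefficients are.

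Multiply \eqref{eq:smoothed} by $\log(Nf_s)$ and sum. Using $\xi\log(\xi/\xi')=\Psi(\xi,\xi')+\xi-\xi'$, we find
\[
\sum_{x,y}q_s(x,y)\Psi(f_s(x),f_s(y))+\sum_ac_{a,s}^TG_af_s=\frac1t\Bigl(\sum_x\mu_s\log(Nf_s)-H(s)\Bigr),
\]
where $q_s\asymp J$ are the rates \eqref{eq:q} for the coefficients $c_{a,s}$. The first sum is $\gtrsim\mathcal I$. By Lemma~\ref{lem:comm}, the second has modulus $\lesssim\lambda\mathcal D+\mathcal I/\lambda$. Fixing $\lambda$ large and using \eqref{eq:heat}, we obtain
\[
-H'(s)\lesssim\mathcal D(s)+t^{-1}\bigl(1+\log(t/s)\bigr)\qquad\text{if }0<s\le t\text{ and }H(s)\ge0 .
\]
If $H(0)>0$, integrate from $0$ to the smaller of $t$ and the first zero of $H$. The right-hand side has a bounded integral, and $H(t)\le C$ by \eqref{eq:heat}. Thus $H(0)\le C$.
\end{proof}

A \emph{$k$-cell} is any translate of $\prod_i\{0,\dots,r_{k,i}-1\}$. It is \emph{standard} if the translation vector is a node of level $k$. Every $k$-cell and every $(k-1)$-cell contains a box $B_k(x,1/8)$. By Lemma~\ref{lem:doubling}, their weights are therefore comparable with that of $B_k(x,\rho)$, for each fixed $\rho\ge1$.

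\begin{proposition}\label{prop:Ainf}
There is a constant $\varepsilon\in(0,1]$ such that, for every $k$, every $k$-cell $Q$ and every $E\subset Q$,
\begin{equation}\label{eq:Ainf}
\frac{w(E)}{w(Q)}\lesssim\Bigl(\frac{|E|}{|Q|}\Bigr)^\varepsilon,\qquad\frac{|E|}{|Q|}\lesssim\Bigl(\frac{w(E)}{w(Q)}\Bigr)^\varepsilon .
\end{equation}
The same holds for $Q=B_k(x,1)$ and $Q=B_k(x,3)$.
\end{proposition}
\begin{proof}
Let $t=t_k$. Define $f$ by $f=w$ on $Q$ and $f+tL^Tf=0$ outside $Q$. The principal submatrices of $I+tL^T$ have nonnegative inverses, so $0\le f\le w$. The off-diagonal entries are nonpositive, so $\mu=f+tL^Tf\ge w+tL^Tw\ge0$ on $Q$. Thus $f$ is $t$-excessive, and Lemma~\ref{lem:doubling} gives $w(Q)\le f(\T)=\mu(Q)\lesssim w(Q)$.

Lemma~\ref{lem:entropy} applies to $\hat f=f/f(\T)$. To control the negative part of the entropy, fix $x^0\in Q$ and let
\[
\Phi(x)=\sum_i\log\Bigl(1+\frac{n_i^2}{r_{k,i}^2}\sin^2\frac{\pi(x_i-x_i^0)}{n_i}\Bigr).
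\]
Then $\Phi\lesssim1$ on $Q$, $\sum_xe^{-\Phi}\lesssim|Q|$, and $t|L\Phi|\lesssim1$ by Lemma~\ref{lem:basic}(d). From $f^T\Phi=\mu^T\Phi-tf^TL\Phi$ we get $\hat f^T\Phi\lesssim1$. Since $-\hat f\log(|Q|\hat f)\le\hat f\Phi+e^{-\Phi}/|Q|$, the negative part is bounded. Therefore
\[
\sum_{x\in Q}w\log^+\frac{|Q|\,w}{w(Q)}\lesssim w(Q).
\]
If $|E|\le\delta|Q|$, splitting $E$ at the value $w=\delta^{-1/2}w(Q)/|Q|$ gives $w(E)\le(\sqrt\delta+C/\log(1/\delta))\,w(Q)$. Fix $\delta<1/2$ such that this factor is at most $1/2$. Passing also to complements, we see that on every cell
\begin{equation}\label{eq:onestep}
\lambda_1(E)\le\delta\lambda_1(Q)\quad\Longrightarrow\quad\lambda_2(E)\le(1-\delta)\lambda_2(Q),
\end{equation}
where $\lambda_1,\lambda_2$ are $w$ and the counting measure, in either order.

The rest is the classical stopping argument \cite{CF}. Split $Q$ successively into $j$-cells, $j=k-1,\dots,0$. For both measures, a parent has at most $C_1$ times the measure of each child. Suppose that $\lambda_1(E)\le\delta\lambda_1(Q)$. For $x\in E$, descend from $Q$ towards $\{x\}$ and select the last cell before the $\lambda_1$-density of $E$ first exceeds $\delta$. In a selected cell this density lies in $[\delta/C_1,\delta]$. The maximal selected cells are disjoint, so their union $E'$ satisfies
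\[
\lambda_1(E')\le(C_1/\delta)\lambda_1(E),\qquad\lambda_2(E)\le(1-\delta)\lambda_2(E'),
\]
the latter by \eqref{eq:onestep}. Iterating, $\lambda_1(E)\le(\delta/C_1)^n\lambda_1(Q)$ implies $\lambda_2(E)\le(1-\delta)^n\lambda_2(Q)$. This proves \eqref{eq:Ainf}. The two boxes are unions of a bounded number of $k$-cells of comparable weight.
\end{proof}

\subsection{Approximation property}

For functions on $\T$, define
\[
\E(u,v)=\sum_{x,y}w(x)J(x,y)\,|u(x)-u(y)|\,|v(x)-v(y)|+\frac1\theta\sum_x(1+w)|uv| .
\]
This form is subadditive in each argument, and $\|u\|_\E=\E(u,u)^{1/2}$ is a norm. On $V_k(\T)$ we use the norm induced by $D_k$. By Lemma~\ref{lem:doubling}, it satisfies
\[
\|u\|_k^2=t_k^{-1}\sum_pu(p)^2\,w^T\phi_{k,p}\asymp t_k^{-1}\sum_pu(p)^2\,w(B_k(p,1)).
\]
Proposition~\ref{prop:Ainf} bounds $w$ from below only on most of each box. For this reason, we build the coarse approximations from medians.

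\begin{proposition}\label{prop:split}
Let $X=\Omega_h$ or $X=\T$. Every $u$ supported in $X$ can be written as $u=\sum_ku_k$, with $u_k\in V_k(X)$ and $\sum_k\|u_k\|_k^2\lesssim\|u\|_\E^2$.
\end{proposition}
\begin{proof}
For a node $p$ of level $k$, put $B=B_k(p,3)$ and
\[
\E_{k,p}=\sum_i\frac1{t_kr_{k,i}}\sum_{x,\,x+ze_i\in B}w(x)\bigl(u(x)-u(x+ze_i)\bigr)^2,\qquad o_{k,p}^2=\frac{t_k\E_{k,p}}{w(B)} .
\]
A pair with $z\ne0$ lies in a bounded number of these boxes on each level, and only if $|z|\le6(r_{k,i}-1)$. On such levels $t_kr_{k,i}\asymp h_i^{\alpha_i}r_{k,i}^{1+\alpha_i}$, and this quantity grows geometrically with $k$. So the sum of $1/(t_kr_{k,i})$ over these levels is $\lesssim J_i(z)$, and
\begin{equation}\label{eq:local}
\sum_{k,p}\E_{k,p}\lesssim\|u\|_\E^2 .
\end{equation}

Choose $x,y\in B$ independently and uniformly, and let $x^{(i)}=(y_1,\dots,y_i,x_{i+1},\dots,x_d)$. Each $x^{(i)}$ is uniform in $B$. By \eqref{eq:Ainf}, the event $w(x^{(i-1)})<\delta w(B)/|B|$ has probability $\lesssim\delta^\varepsilon$. The expectation of $(u(x^{(i-1)})-u(x^{(i)}))^2$, restricted to the complementary event, is at most $o_{k,p}^2/\delta$. Chebyshev's inequality gives
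\[
\Pr\bigl(|u(x)-u(y)|>d\,o_{k,p}/\delta\bigr)\lesssim\delta^\varepsilon+\delta .
\]
Now let $m,m'$ be medians of $u$, for the counting measure, on sets $Y,Y'\subset B$ with $|Y|,|Y'|\gtrsim|B|$. At least $|Y||Y'|/4$ pairs satisfy $|u(x)-u(y)|\ge|m-m'|$. Taking $\delta$ small, we conclude that
\begin{equation}\label{eq:med}
|m-m'|\lesssim o_{k,p}.
\end{equation}

If $B_k(p,1)\subset X$, let $m_{k,p}$ be a median of $u$ on $Y_{k,p}=B_k(p,1)$. Otherwise, choose $x\in B_k(p,1)\setminus X$ and put $Y_{k,p}=B_k(x,1)$ and $m_{k,p}=0$. By convexity, of two points of $Y_{k,p}$ symmetric about $x$, at most one lies in $\Omega_h$. So $m_{k,p}$ is again a median on $Y_{k,p}$. In both cases $Y_{k,p}\subset B_k(p,2)$.

The function $\Pi_k=\sum_pm_{k,p}\phi_{k,p}$ belongs to $V_k(X)$, and $\Pi_0=u$. Set $u_k=\Pi_k-\Pi_{k+1}$ for $k<\ell$, and $u_\ell=\Pi_\ell$. For $k<\ell$, the value of $u_k$ at a node $p'$ of level $k$ is a convex combination of differences $m_{k,p'}-m_{k+1,p}$ with $p'\in B_{k+1}(p,1)$. Both medians are taken inside $B_{k+1}(p,3)$, so \eqref{eq:med} gives $\|u_k\|_k^2\lesssim\sum_p\E_{k+1,p}$.

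On the last level, $|u|\ge|m_{\ell,p}|$ on at least half of $B_\ell(p,1)$. By \eqref{eq:Ainf}, this half carries a fixed fraction of the weight of the box. Hence $\|u_\ell\|_\ell^2\lesssim\theta^{-1}\sum_xwu^2$, and \eqref{eq:local} completes the proof.
\end{proof}

\subsection{Interaction between the levels}\label{ss:int}

Let $\zeta_k=J^{t_k}w+1/\theta$. From its definition, Lemma~\ref{lem:doubling} and \eqref{eq:exc},
\begin{equation}\label{eq:zeta}
\frac w{t_k}+\frac1\theta\le\zeta_k\le\zeta_j\quad(j\le k),\qquad t_k\zeta_k(Q)\lesssim w(Q)\quad\text{for every $k$-cell }Q .
\end{equation}
For $u\in V_k(\T)$, we define an envelope $\bar u\ge|u|$ which is constant on standard $k$-cells. Its value on $Q$ is the sum of $|u(p)|$ over the nodes $p$ for which $B_k(p,3)$ meets $Q$. By \eqref{eq:zeta} and Lemma~\ref{lem:doubling},
\begin{equation}\label{eq:env}
\sum_x\zeta_k\bar u^2\lesssim\|u\|_k^2 .
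\end{equation}
Suppose that, for some $0<\eta\le1$, a function $f$ satisfies
\begin{equation}\label{eq:lip}
|f|\lesssim\eta\bar u,\qquad|f(x)-f(x+ze_i)|\lesssim\min\{\eta,|z|/r_{k,i}\}\,\bar u(x)\quad\text{for }|z|<r_{k,i}.
\end{equation}
Then
\begin{equation}\label{eq:inv}
\|f\|_\E\lesssim\eta^\beta\|u\|_k .
\end{equation}
Indeed, the pairs with $|z|<r_{k,i}$ are handled by Lemma~\ref{lem:basic}(b). On the other pairs $J=J^{t_k}$, so they and the zero-order term contribute $\lesssim\eta^2\sum_x\zeta_k\bar u^2$ to $\|f\|_\E^2$. In particular, $f=u$ satisfies \eqref{eq:lip} with $\eta=1$, whence $\|u\|_\E\lesssim\|u\|_k$.

\begin{lemma}\label{lem:scs}
There is a constant $\varepsilon_1>0$ such that $\E(u,v)\lesssim2^{-\varepsilon_1|k-j|}\|u\|_k\|v\|_j$ for all $u\in V_k(\T)$ and $v\in V_j(\T)$.
\end{lemma}
\begin{proof}
Assume $j\le k$ and $\|u\|_k=\|v\|_j=1$, and put $\lambda=2^{(k-j)/2}$. Let $E$ be the union of the standard $j$-cells $Q'$ with $t_k\zeta_k(Q')>\lambda w(Q')$. By \eqref{eq:zeta} and \eqref{eq:env},
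\begin{equation}\label{eq:good}
\sum_{y\notin E}\zeta_k\bar v^2\le\frac\lambda{t_k}\sum_yw\bar v^2\lesssim\frac1\lambda,\qquad\sum_{y\in E}\zeta_k\bar v^2\lesssim1 .
\end{equation}
For a standard $k$-cell $Q$, \eqref{eq:zeta} gives $w(E\cap Q)\lesssim w(Q)/\lambda$. So $|E\cap Q|\lesssim\lambda^{-\varepsilon}|Q|$ by \eqref{eq:Ainf}. This last bound extends to all $k$-cells, since each is covered by at most $2^d$ standard ones. Applying \eqref{eq:Ainf} again, we obtain
\begin{equation}\label{eq:bad}
\sum_{x\in E'}w'\bar u^2\lesssim\lambda^{-\varepsilon^2}\sum_xw'\bar u^2
\end{equation}
for every translate $E'$ of $E$, where $w'$ is any translate of $w$ or the constant $1$.

Put $\pi(x,y)=(w(x)+w(y))J^{t_k}(x,y)+\theta^{-1}\one_{x=y}$. This kernel is symmetric, and $\sum_x\pi(x,y)\lesssim\zeta_k(y)$. Hence $\sum_{x,y}\pi(x,y)(\bar u(x)+\bar u(y))^2\lesssim1$. Applying \eqref{eq:bad} for each fixed difference $x-y$ shows that the part of this sum with $y\in E$ is $\lesssim\lambda^{-\varepsilon^2}$. We now use the Cauchy--Schwarz inequality separately for $y\in E$ and $y\notin E$. With \eqref{eq:good}, it yields
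\[
\Theta:=\sum_{x,y}\pi(x,y)\bigl(\bar u(x)+\bar u(y)\bigr)\bar v(y)\lesssim\lambda^{-\varepsilon^2/2}.
\]

Let $\eta=\lambda^{-\varepsilon^2/8}$. By Cauchy--Schwarz and Lemma~\ref{lem:basic}(b), the pairs $(x,x+ze_i)$ with $|z|<\eta r_{k,i}$ contribute $\lesssim\eta^\beta\|v\|_\E\lesssim\eta^\beta$ to $\E(u,v)$. On the other pairs $J\le\eta^{-3}J^{t_k}$. These pairs and the zero-order term therefore contribute $\lesssim\eta^{-3}\Theta\lesssim\eta$.
\end{proof}

We turn to the nonsymmetric form $a(u,v)=v^TWLu$ on $\T$. Expanding $vLu+uLv-L(uv)$ by \eqref{eq:q} gives
\begin{equation}\label{eq:sym}
a(u,v)+a(v,u)=\sum_{x,y}w(x)q(x,y)\bigl(u(x)-u(y)\bigr)\bigl(v(x)-v(y)\bigr)+\sum_x(L^Tw)\,uv .
\end{equation}
Since $\theta|L^Tw|\le\frac32+w$, the modulus of this expression is $\lesssim\E(u,v)$. The next result controls the skew-symmetric part as well.

\begin{proposition}\label{prop:sector}
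For all $u,v$ on $\T$, we have $|a(u,v)|\lesssim\|u\|_\E\|v\|_\E$. Moreover, for a constant $\varepsilon_2\in(0,\varepsilon_1]$,
\begin{equation}\label{eq:scs2}
|a(u,v)|\lesssim2^{-\varepsilon_2|k-j|}\|u\|_k\|v\|_j,\qquad u\in V_k(\T),\ v\in V_j(\T).
\end{equation}
\end{proposition}
\begin{proof}
Let $K$ be the best constant in the first inequality. It is finite, and we have to bound it uniformly. Take $j\le k$, $u\in V_k(\T)$ and $v\in V_j(\T)$ with $\|u\|_k=\|v\|_j=1$. For $0<\eta\le1$, let a tilde denote the unweighted average over $B_k(x,\eta)$.

The function $\tilde\phi_{k,p}$ is supported in $B_k(p,2)$ and satisfies
\[
|\tilde\phi_{k,p}-\phi_{k,p}|\le d\eta,\qquad|\delta_i\tilde\phi_{k,p}|\le r_{k,i}^{-1},\qquad|\delta_i^2\tilde\phi_{k,p}|\lesssim\eta^{-1}r_{k,i}^{-2}.
\]
The last bound holds because the averaging window has $\gtrsim\eta r_{k,i}$ points in direction $i$. Thus $u-\tilde u$ satisfies \eqref{eq:lip}, and \eqref{eq:inv} gives $|a(u-\tilde u,v)|\lesssim K\eta^\beta$.

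By Lemma~\ref{lem:basic}(d), $|L\tilde\phi_{k,p}|\lesssim1/(\eta t_k)$ everywhere. Outside $B_k(p,3)$ only jumps with $|z|\ge r_{k,i}$ reach the support, so there $|L\tilde\phi_{k,p}|\lesssim J^{t_k}\tilde\phi_{k,p}$. Hence $|L\tilde u|\lesssim\eta^{-1}J^{t_k}\bar u$. By Cauchy--Schwarz, Lemma~\ref{lem:basic}(a) and \eqref{eq:env},
\[
\sum_xw\,(L\tilde u)^2\lesssim\frac1{\eta^2t_k}\sum_x\zeta_k\bar u^2\lesssim\frac1{\eta^2t_k}.
\]
By convexity, $\sum_xwv^2\le t_j$. It follows that
\[
|a(u,v)|\lesssim\eta^{-1}2^{-(k-j)/2}+K\eta^\beta .
\]
Choose $\eta=\eta_02^{-(k-j)/4}$ with $\eta_0\le1$, and let $\varepsilon_2=\min\{\varepsilon_1,\beta/4\}$. Using \eqref{eq:sym} and Lemma~\ref{lem:scs} to exchange the arguments, we get
\[
|a(u,v)|+|a(v,u)|\le C\bigl(\eta_0^{-1}+K\eta_0^\beta\bigr)2^{-\varepsilon_2(k-j)},
\]
where $C$ does not depend on $\eta_0$. Now split two arbitrary functions by Proposition~\ref{prop:split} with $X=\T$, and sum over all pairs of levels. This gives $K\le C'(\eta_0^{-1}+K\eta_0^\beta)$. Fixing $\eta_0$ with $C'\eta_0^\beta\le1/2$ proves both claims.
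\end{proof}

\subsection{Level independency}\label{ss:li}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We extend vectors by zero to $\T$. By \eqref{eq:sym} and $L^Tw\ge(\frac12-w)/\theta$,
\begin{equation}\label{eq:coer}
2u^TWAu\ge\sum_{x,y}w(x)q(x,y)\bigl(u(x)-u(y)\bigr)^2+\sum_x\Bigl(2\sigma w-\frac w\theta+\frac1{2\theta}\Bigr)u^2 .
\end{equation}
By \eqref{eq:q}, half of the first sum is at least $\frac{\sigma_0}2\sum_xwu^2$. Since $\frac{\sigma_0}2+2\sigma\ge2/\theta$, we get $u^TWAu\gtrsim\|u\|_\E^2$. Proposition~\ref{prop:sector} and $\sigma\le4/\theta$ give $|v^TWAu|\lesssim\|u\|_\E\|v\|_\E$.

The standard identity for additive preconditioners \cite{Xu} reads
\begin{equation}\label{eq:add}
\|u\|_*^2=\min\Bigl\{\sum_k\|u_k\|_k^2:\ u=\sum_ku_k,\ u_k\in V_k(X)\Bigr\}.
\end{equation}
So Proposition~\ref{prop:split} and Lemma~\ref{lem:scs} give $\|u\|_*\asymp\|u\|_\E$, which proves \eqref{eq:fov}. For $T=\PP WA$ and $\tau>0$, it follows that
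\begin{equation}\label{eq:rich}
\|I-\tau T\|_*^2\le1-2c_0\tau+C_0^2\tau^2 .
\end{equation}
The choice $\tau=c_0/C_0^2$ gives the GMRES bound, as in \cite{EES}.

For (ii), let $T_k=P_kD_k^{-1}P_k^TWA$. Then $T=\sum_kT_k$ and $\|T_ku\|_k^2=(T_ku)^TWAu$. By \eqref{eq:fov}, \eqref{eq:scs2} and Lemma~\ref{lem:scs},
\begin{equation}\label{eq:Tk}
\sum_k\|T_ku\|_k^2\le C_0^2\|u\|_*^2,\qquad\|T_kv\|_k\lesssim2^{-\varepsilon_2|k-j|}\|v\|_j\quad(v\in V_j(X)).
\end{equation}
The Galerkin V-cycle applies the factors $I-\omega T_{k_s}$ along a sequence $k_1,k_2,\dots$ in which each level occurs $\nu$ times. Therefore $\mathrm{MGM}\,u=u-\sum_sy_s$, where
\[
y_s=y_s^0-\omega\sum_{s'<s}T_{k_s}y_{s'},\qquad y_s^0=\omega T_{k_s}u .
\]
Put $|y|^2=\sum_s\|y_s\|_{k_s}^2$. By \eqref{eq:Tk} and Schur's test, $|y^0|\le C_0\sqrt\nu\,\omega\|u\|_*$ and $|y-y^0|\le C\nu\omega|y|$. If $C\nu\omega\le1/2$, then $|y-y^0|\le2C\nu\omega|y^0|$. Since $\sum_sy_s^0=\nu\omega Tu$, identity \eqref{eq:add} gives
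\[
\|\mathrm{MGM}\,u-(I-\nu\omega T)u\|_*\le\sqrt\nu\,|y-y^0|\lesssim(\nu\omega)^2\|u\|_* .
\]
Together with \eqref{eq:rich}, this proves (ii) for $\omega_0$ small enough.

It remains to compare $D_k$ with the diagonal of $A_k$. Its entries are $\phi^TWA\phi\asymp\|\phi\|_\E^2\lesssim\|\phi\|_k^2$, where $\phi=\phi_{k,p}$. We claim that $\|\phi\|_\E^2\gtrsim t_k^{-1}\sum_xw\phi^2$. If $\ell=0$, this follows from the zero-order term. Otherwise $r_{1,i}>1$ for some $i$, so $(h_ir_{k,i})^{\alpha_i}\le t_k$ for every $k$. The jumps with $|z|\ge2r_{k,i}$ leave the support of $\phi$ and have total rate $\gtrsim1/t_k$, which proves the claim. By Lemma~\ref{lem:doubling}, $t_k^{-1}\sum_xw\phi^2\gtrsim\|\phi\|_k^2$. The two diagonals are thus uniformly equivalent, and the proof applies to either.
\end{proof}

\begin{remark}\label{rem:torus}
The bounds \eqref{eq:fov} and $\|\cdot\|_*\asymp\|\cdot\|_\E$ also hold for $X=\T$ and any $\theta\le\bar\theta$, if $A$ is replaced by $\frac2{3\theta}I+L$. The last bracket in \eqref{eq:coer} then equals $(\frac w3+\frac12)/\theta$, and the rest of the proof is unchanged.
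\end{remark}

\section{Computation of the weight}\label{sec:weight}

Finding $w$ appears to be as hard as the original problem. However, Remark~\ref{rem:torus} shows that a $\theta$-weight preconditions the equation for a $\frac32\theta$-weight. We can therefore proceed by continuation, in the spirit of \cite{C16}. Operations are counted in exact arithmetic, with $D_k$ as in \eqref{eq:method}.

\begin{theorem}\label{thm:cost}
Under the assumptions of Theorem~\ref{thm:main}, a $\bar\theta$-weight can be computed deterministically in $O(M\log^3M)$ operations. Given the weight, $\PP$ is set up and applied in $O(M)$ operations. The system $Au=b$ is then solved to relative accuracy $\epsilon\le1/2$ in $O(M\log M\log(1/\epsilon))$ operations for the norm $\|\cdot\|_*$, and in $O(M\log M\log(M/\epsilon))$ operations for the Euclidean norm.
\end{theorem}
\begin{proof}
From level $1$ on, the number of nodes in $\T$ at least halves every two levels, because $\alpha_i<2$. So the vectors $P_k^Tw$ and a product with $\PP$ cost $O(M)$ by level-to-level transfers. Products with $L$ and $L^T$ cost $O(M\log M)$ by the FFT.

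Any $\theta$-weight satisfies $w\le w(\T)\le\frac32|\T|$. Since $h_i^{-\alpha_i}\le M^2$ and $\theta\lesssim1$, we have $\|u\|_2^2\le\theta\|u\|_\E^2\lesssim M^3\|u\|_2^2$. Hence
\begin{equation}\label{eq:condP}
\cond_2(\PP)\lesssim M^3 .
\end{equation}
The claims on $Au=b$ follow from \eqref{eq:fov} and \eqref{eq:condP}, using GMRES restarted at every step. The matrix $\PP^{-1}$ is never needed, because all inner products involve vectors $\PP\varrho$ with $\varrho$ known.

To compute the weight, start from $\theta=(2/3)^n\bar\theta$, where $n\ge0$ is the least integer with $\theta\|L^T\one\|_\infty\le1/2$. Then $n=O(\log M)$ and $\one$ is a $\theta$-weight. Given a $\theta$-weight $w$ with $\theta<\bar\theta$, put $\theta'=3\theta/2$ and consider on $\T$ the system
\[
(I+\theta'L^T)Wv=\one .
\]
Its matrix is $\theta'$ times the transpose of $W(\frac2{3\theta}I+L)$. The bounds \eqref{eq:fov} are invariant under transposition. By Remark~\ref{rem:torus}, restarted GMRES with preconditioner $\PP$ reduces $\varrho^T\PP\varrho$ by a fixed factor per step, where $\varrho$ is the residual. Starting from $v=0$ and using \eqref{eq:condP}, we reach $\|\varrho\|_\infty\le1/2$ in $O(\log M)$ steps. At that point $Wv$ is a $\theta'$-weight by definition. After $n$ such stages, each of cost $O(M\log^2M)$, we arrive at $\bar\theta$.
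\end{proof}

\begin{remark}
The weight does not depend on $b$, so it can be reused while the coefficients and $\Delta t$ stay the same. The additive method needs no coarse matrices. If the matrices $A_k$ are applied through the finest grid, a V-cycle with fixed $\nu$ costs $O(M\log^2M)$.
\end{remark}

\section{Comparison with $\tau$ and circulant preconditioning}\label{sec:tau}

Take $\Omega=(0,1)^d$, $\sigma=0$, $\alpha_i=\alpha$ and $h_i=h=1/(2n)$. The constant-coefficient Riesz matrix and its $\tau$ and Strang approximations have Euclidean condition number $O(h^{-\alpha})$. The same holds after multiplication by diagonal matrices with entries in $[1,\kappa]$, as in \cite{source}. Rough coefficients can change this order of growth.

\begin{proposition}\label{prop:lower}
Let $d\ge3$ and $0<\epsilon<\min\{\alpha-1,1/2\}$. There are $\kappa$ and piecewise constant coefficients $c_i^+=c_i^-\in\{1,\kappa\}$, independent of $h$, such that
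\[
\cond_2(A)\ge c\,h^{-\alpha-(d/2-1-\epsilon)},
\]
with $c>0$ independent of $h$. Hence $\cond_2(Z_1^{-1}AZ_2^{-1})\to\infty$ as $h\to0$, whenever $\cond_2(Z_1)\cond_2(Z_2)=O(h^{-\alpha})$.
\end{proposition}
\begin{proof}
We work on $\Z^d$ with the original kernels, and shift the origin so that $\Omega_h=\{\|x\|_\infty<n\}$. Constants may depend on $\epsilon$. Let $p=\alpha-1-\epsilon$ and
\[
\Phi(x)=\sum_j(x_j^2+\delta\|x\|_2^2)^{p/2},\qquad\Lambda_i\Phi(x)=\int_0^\infty\frac{2\Phi(x)-\Phi(x+ze_i)-\Phi(x-ze_i)}{z^{1+\alpha}}\,dz .
\]
Suppose that $|x_i|=\|x\|_\infty=1$. The numerator differs from $2-|1+z|^p-|1-z|^p$ by $O(\delta^{p/2}\min\{z^2,z^p\})$, uniformly in $x$. The function $p\mapsto\int_0^\infty(2-|1+z|^p-|1-z|^p)z^{-1-\alpha}dz$ is strictly concave and vanishes at $0$. It also vanishes at $\alpha-1$, because $|x|^{\alpha-1}$ is a multiple of the fundamental solution of the one-dimensional Riesz operator. So it is positive at our $p$.

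We may thus fix $\delta>0$ such that $\Lambda_i\Phi\ge c'>0$ at all these points. All the $\Lambda_j\Phi$ are bounded on $\|x\|_\infty=1$. Put $c_i^\pm=\kappa$ where $|x_i|=\|x\|_\infty$, and $c_i^\pm=1$ elsewhere. For large $\kappa$, we obtain $\sum_ic_i^+\Lambda_i\Phi\ge1$ on $\|x\|_\infty=1$.

The integrands are jointly continuous and dominated by $C\min\{z^{1-\alpha},z^{p-1-\alpha}\}$. By the asymptotics of $g_k^{(\alpha)}$ and the convergence of Riemann sums,
\[
\|x\|_\infty^{\alpha-p}\,h^\alpha(G_i^++G_i^-)\Phi(x)-\frac{\Lambda_i\Phi(x/\|x\|_\infty)}{\Gamma(-\alpha)}\to0\qquad\text{as }\|x\|_\infty\to\infty .
\]
The operator $h^\alpha L$ does not depend on $h$. So $h^\alpha L\Phi\ge-C\one_F$ for a fixed finite set $F$.

The function $u=n^p-\Phi$ is nonpositive outside $\Omega_h$. Its restriction to $\Omega_h$ therefore satisfies $h^\alpha Au\le C\one_F$. Since $A^{-1}\ge0$, we get $A^{-1}\one_F\ge h^\alpha u/C$. Moreover, $u\ge n^p/2$ at $\gtrsim n^d$ points. Thus $\|A^{-1}\|_2\gtrsim h^\alpha n^{p+d/2}$, and $\|A\|_2\gtrsim h^{-\alpha}$ completes the proof.
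\end{proof}

The proposition is not a lower bound on GMRES iterations. It shows that, under \eqref{eq:kappa} alone, optimality cannot be proved through Euclidean equivalence with a constant-coefficient matrix. Theorem~\ref{thm:main} covers these same examples because its norm adapts to the coefficients.

\section{Conclusions}\label{sec:end}

We proved that a single row scaling gives uniform multigrid convergence, in a weighted energy norm, for Riesz and two-sided FDEs on convex domains with arbitrary coefficients of bounded contrast. The V-cycle requires sufficient damping, while the additive preconditioner has no damping parameter. The scaling is obtained from $O(\log^2M)$ matrix-vector products.

Our constants are not explicit, and we do not claim uniformity as $\kappa\to\infty$ or as an order tends to $1$ or $2$. Coefficients that vanish, and in particular one-sided equations, are not covered. These cases and a numerical assessment of the method are left for future work.

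\end{document}
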